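\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Channel-Aware Random Access with Estimation Errors: Exact Stability Regions for a Class of $N$-Node Receivers and for Two Nodes on Positively Dependent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buffered nodes that choose their transmission probabilities from noisy estimates of their own channels and share a receiver with multipacket reception. Jeon and Ephremides gave a formula for the stability region of two such nodes, each transmitting only when its channel is estimated to be good. We determine the region, up to its boundary, for any number of nonidentical nodes, any finite channel and estimate alphabets, and any dependence of the transmission probability on the current estimate. The result assumes independent i.i.d.\ arrivals, memoryless channels, and a receiver with three properties: interferers reduce the success probability multiplicatively, the decoding noise is common to all packets, and a transmission destroys no larger a fraction of the other packets than it loses itself to noise. For two nodes with good/bad channels, we remove the conditions on the noise and allow stationary ergodic channels that depend positively on their past. Counterexamples show that the two-node formula can fail on negatively correlated channels and that the common-noise assumption cannot simply be dropped. Our exact results do not cover the collision channel with three or more nodes.
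\end{abstract}

\begin{IEEEkeywords}
Channel-aware random access, imperfect channel state information, stability region, multipacket reception, interacting queues, association
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{wireless} node that knows the state of its fading link can save its transmissions for the slots in which they are likely to succeed. It then gains throughput and also interferes less with the other nodes. Channel-aware random access (CARA) adds this ability to slotted ALOHA without introducing a scheduler: each node lets its transmission probability depend on its local channel state information (CSI) \cite{qin,adireddy}. When packets arrive randomly and are buffered, the basic performance measure is the stability region, the set of arrival rates for which the transmission probabilities can be chosen to keep all queues stable. This set is hard to find because a node with an empty queue is silent, so that the service rate of each queue depends on all the others.

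Most exact results concern two nodes. They include the collision channel \cite{tsybakov,rao}, multipacket reception (MPR) \cite{naware}, CARA with perfect CSI \cite{fanous}, and CARA with imperfect CSI on the collision channel \cite{wang}. Our starting point is the theorem of Jeon and Ephremides \cite[Theorem III.1]{jeon}, which combines imperfect CSI with MPR. In all these results the region obtained is, up to its boundary, the throughput region of permanently backlogged nodes. Two extensions are left open in \cite{jeon}: more than two nodes, and transmission in slots that are estimated to be bad. A third question concerns channel memory. The model of \cite{jeon} allows any stationary channel process, but the derivation, like that in \cite{fanous}, treats the occupancy of a queue as independent of the current channel states. This step is justified when the channels are memoryless, but not in general.

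Less is known for $N\ge3$ nodes. Szpankowski's conditions \cite{szpankowski} are exact but contain unknown stationary probabilities. For the collision channel, equality of the stability and throughput regions is a long-standing conjecture; see \cite{rao,xie}. Anantharam \cite{anantharam} proved it for a particular arrival process that is correlated across nodes. Luo and Ephremides \cite{luo} obtained equality for a class of MPR channels, conditionally on an unproved monotonicity conjecture. Bordenave, McDonald and Proutiere \cite{bordenave} obtained an approximation that becomes exact as $N\to\infty$, with transmission probabilities of order $1/N$.

Our contributions are as follows.
\begin{enumerate}
\item We find the stability region of CARA with imperfect CSI for every finite $N$, up to its boundary (Theorem \ref{thm:main}). The channels are memoryless, and the receiver has product-form interference and satisfies conditions (R1) and (R2) of Section \ref{sec:model}. The arrivals are independent across nodes and may be Bernoulli. No symmetry or smallness is required of the rates, the channel statistics or the estimation errors. Membership in the region reduces to a scalar test, and threshold rules suffice. For this class of receivers, the result settles both extensions left open in \cite{jeon}.
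\item For two nodes with good/bad channels, we prove the same description without (R1) and (R2), for channels that depend positively on their past (Theorem \ref{thm:memory}). This covers unrestricted use of the current estimate, and also the protocol of \cite{jeon} when the estimates are no worse than guessing.
\item We show that the formula of \cite{jeon} is false for some negatively correlated Markov channels, and that for three nodes it can fail when only (R1) is removed. For all product-form receivers on memoryless channels, we bound the error of the formula.
\end{enumerate}

The closest method is that of Anantharam \cite{anantharam}, from which we take the idea of proving a converse through positive correlations of the stationary queues. There the correlated arrivals make a correlation inequality applicable. Here the arrivals are independent, and we use the receiver instead. We represent interference by random flags that erase a whole slot, and we show that the backlog observed in unflagged slots is an increasing function of independent random variables.

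Section \ref{sec:model} gives the model and Section \ref{sec:main} states the main results, which are proved in Section \ref{sec:analysis}. Section \ref{sec:compare} contains the counterexamples, the error bound and a comparison with centralized scheduling. Section \ref{sec:end} concludes.

\section{System Model}\label{sec:model}

There are $N\ge2$ nodes with infinite buffers and one receiver. In slot $n$, node $i$ receives $A_i(n)$ packets. The arrivals are i.i.d.\ over slots, independent across nodes and of everything else, and have means $\lambda_i\in[0,1)$. For each node and each rate we fix one arrival law. The choice does not affect our theorems, and the examples use Bernoulli arrivals as in \cite{jeon}.

The channel state $C_i(n)$ of node $i$ takes values in a finite set and has marginal law $\pi_i>0$. The channel processes are independent across nodes and jointly stationary and ergodic. We call them \emph{memoryless} if they are i.i.d.\ over slots. Node $i$ observes an estimate $\tilde C_i(n)$ in a finite set $\mathcal E_i$. Given the channel processes, the estimates are independent, and each has a fixed conditional law that depends only on $C_i(n)$.

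The protocol specifies a set $\mathcal A_i\subseteq\mathcal E_i$ of estimates on which node $i$ may transmit. A \emph{rule} is a function $p_i:\mathcal E_i\to[0,1]$ that vanishes outside $\mathcal A_i$. In each slot node $i$ tosses a fresh coin $I_i(n)\in\{0,1\}$ with mean $p_i(\tilde C_i(n))$, and it transmits if $I_i(n)=1$ and its queue is nonempty. The node is \emph{unrestricted} if $\mathcal A_i=\mathcal E_i$.

The receiver has \emph{product-form interference}. If the set of transmitters is $\cN$ and their channel states are $c_j$, then the packet of node $i\in\cN$ is decoded with probability
\begin{equation}\label{eq:mpr}
q_i(c_i)\prod_{j\in\cN\setminus\{i\}}\beta_j(c_j),
\end{equation}
where $q_i$ and $\beta_j$ take values in $[0,1]$. Decoding occurs when a noise variable $U_i(n)$, uniform on $(0,1)$, is smaller than \eqref{eq:mpr}. The vectors $(U_1(n),\dots,U_N(n))$ are i.i.d.\ over slots and independent of everything else, but their coordinates may be dependent. The collision channel is the case $\beta_j\equiv0$.

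Let $Q_i(n)$ be the backlog and $X_i(n)=1\{Q_i(n)>0\}$. For $x\in\{0,1\}^N$, with $0^0=1$, put
\[
S_i(n;x)=I_i(n)\,1\Big\{U_i(n)<q_i(C_i(n))\prod_{j\ne i}\beta_j(C_j(n))^{I_j(n)x_j}\Big\}.
\]
Then
\begin{equation}\label{eq:queue}
Q_i(n+1)=\big[Q_i(n)-S_i(n;X(n))\big]^++A_i(n).
\end{equation}
Since $S_i$ is nonincreasing in $x$, the backlogs are nondecreasing functions of the initial backlog and of the arrivals.

The system is \emph{stable} if, from every initial backlog, $\sup_n\Pr[Q_i(n)>L]\to0$ as $L\to\infty$ for every $i$. Convergence to a proper limiting distribution, the requirement in \cite{jeon}, implies this property. Conversely, the law of $Q(n)$ started from empty queues is stochastically increasing in $n$, so it has a proper limit in a stable system. The stability region $\fS$ is the set of vectors $\bl$ for which some rules $\bp=(p_1,\dots,p_N)$ make the system stable.

In the \emph{two-state model}, the channel states are $G$ and $B$, with $q_i(G)>0=q_i(B)$ and $\beta_i(G)\le\beta_i(B)$. A node uses \emph{basic CARA} if $\mathcal E_i=\{G,B\}$ and $\mathcal A_i=\{G\}$. We write $\epsilon_i^G$ and $\epsilon_i^B$ for its error probabilities in the two states. For $N=2$ this is the model of \cite{jeon}, and the product form is no restriction. In the notation of that paper, $q_1(G)=q_{1|\{G\}}$ and $\beta_2(c)=q_{1|\{G,c\}}/q_{1|\{G\}}$, and likewise with the nodes exchanged.

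Our $N$-node theorem uses two conditions on the receiver.
\begin{itemize}
\item[(R1)] \emph{Common noise:} $U_1(n)=\dots=U_N(n)$.
\item[(R2)] \emph{Noise outweighs one interferer:} $q_i(c)\le\beta_i(c)$ for all $i$ and $c$.
\end{itemize}
For example, suppose that packet $i$ is decoded when $\xi/(\eta_i(c_i)+\sum_{j\in\cN\setminus\{i\}}P_j(c_j))>1$. Here $\xi$ is a unit exponential gain common to the slot, $\eta_i$ is a normalized noise level, and $P_j$ is a normalized residual interference power. Then \eqref{eq:mpr} and (R1) hold with $U_i=e^{-\xi}$, $q_i=e^{-\eta_i}$ and $\beta_j=e^{-P_j}$, and (R2) reads $P_i\le\eta_i$. Note that (R2) limits each interferer separately. The total interference may be arbitrarily strong.

\section{CARA with Many Nodes or with Channel Memory}\label{sec:main}

For each estimate $e$, define
\[
a_i(e)=E\big[q_i(C_i)1\{\tilde C_i=e\}\big],\qquad
b_i(e)=E\big[(1-\beta_i(C_i))1\{\tilde C_i=e\}\big].
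\]
A rule has success rate $s_i=\sum_ep_i(e)a_i(e)$ in isolation and interference level $w_i=\sum_ep_i(e)b_i(e)$. By independence across nodes,
\begin{equation}\label{eq:mean}
E\,S_i(n;x)=s_i\prod_{j\ne i}(1-w_jx_j).
\end{equation}
The throughput region of backlogged nodes is the compact set
\[
\fT=\{\bl\ge0:\bl\le\bmu(\bp)\text{ for some }\bp\},\qquad
\mu_i(\bp)=s_i\prod_{j\ne i}(1-w_j).
\]

We first make $\fT$ explicit. Assume that $\bar s_i=\sum_{e\in\mathcal A_i}a_i(e)>0$, since otherwise node $i$ can deliver nothing. List the estimates $e\in\mathcal A_i$ with $a_i(e)>0$ in nondecreasing order of $b_i(e)/a_i(e)$. A \emph{threshold rule} equals $1$ on an initial part of this list, takes any value on the next estimate, and vanishes elsewhere. Let $\phi_i(s)$ be the interference level of the threshold rule with success rate $s\in[0,\bar s_i]$. Thus $\phi_i(0)=0$, and $\phi_i$ is piecewise linear, with pieces of length $a_i(e)$ and slope $b_i(e)/a_i(e)$. The map $s\mapsto s/(1-\phi_i(s))$ increases continuously from $0$ to a value $t_i\in(0,\infty]$. Denote its inverse by $\sigma_i$.

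\begin{lemma}\label{lem:test}
A vector $\bl$ with positive coordinates belongs to $\fT$ if and only if there is $z>0$ such that
\begin{equation}\label{eq:test}
\max_i\frac{\lambda_i}{t_i}\le z\le\prod_{i=1}^N\Big(1-\phi_i\big(\sigma_i(\lambda_i/z)\big)\Big).
\end{equation}
In that case the threshold rules with $s_i=\sigma_i(\lambda_i/z)$ satisfy $\bmu(\bp)\ge\bl$.
\end{lemma}
\begin{IEEEproof}
See Section \ref{sec:geometry}.
\end{IEEEproof}

Nodes with zero rate can be deleted before the test is applied. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $N\ge2$ be arbitrary. If the channels are memoryless and the receiver \eqref{eq:mpr} satisfies (R1) and (R2), then
\begin{equation}\label{eq:equal}
(1-\varepsilon)\fT\subseteq\fS\subseteq\fT\qquad\text{for every }\varepsilon\in(0,1).
\end{equation}
In particular, the closure of the stability region is $\fT$.
\end{theorem}
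\begin{IEEEproof}
See Section \ref{sec:mainproof}.
\end{IEEEproof}

For basic CARA, a rule is a single number $p_i$, and $s_i=a_ip_i$, $w_i=b_ip_i$, where
\[
a_i=g_iq_i(G),\quad
b_i=g_i(1-\beta_i(G))+\pi_i(B)\epsilon_i^B(1-\beta_i(B)),\quad
g_i=\pi_i(G)(1-\epsilon_i^G).
\]
Suppose that all $a_i$, $b_i$ and $\lambda_i$ are positive. Put $k_i=b_i\lambda_i/a_i$ and $z_0=\max_i(1-b_i)\lambda_i/a_i$, and let $z_*$ be the unique positive root of $\sum_ik_i/(z+k_i)=1$. Define
\[
\Gamma(\bl)=\hat z\prod_{i=1}^N\Big(1+\frac{k_i}{\hat z}\Big),\qquad \hat z=\max(z_0,z_*).
\]

\begin{corollary}\label{cor:basic}
For basic CARA with positive $a_i$, $b_i$ and $\lambda_i$, we have $\bl\in\fT$ if and only if $\Gamma(\bl)\le1$. The function $\Gamma$ is homogeneous of degree one and strictly increasing in each coordinate. The surface $\Gamma=1$ consists of the points $\bmu(\bp)$, $\bp\in(0,1]^N$, for which
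\begin{equation}\label{eq:boundary}
\sum_ib_ip_i=1,\qquad\text{or}\qquad\sum_ib_ip_i\le1\ \text{ and }\ \max_ip_i=1.
\end{equation}
Under the hypotheses of Theorem \ref{thm:main}, the system can be stabilized if $\Gamma(\bl)<1$ and cannot be stabilized if $\Gamma(\bl)>1$.
\end{corollary}
\begin{IEEEproof}
See Section \ref{sec:geometry}.
\end{IEEEproof}

For $N=2$ we have $z_*=\sqrt{k_1k_2}$, so the first part of \eqref{eq:boundary} lies on the curve $\sqrt{k_1}+\sqrt{k_2}=1$. The second part consists of two line segments. In the notation of \cite{jeon}, $b_1=\Psi_2^{\boldsymbol\epsilon}/q_{2|\{G\}}$ and $b_2=\Psi_1^{\boldsymbol\epsilon}/q_{1|\{G\}}$, and these are the curve and the segments found there. The criterion in \cite{jeon} for the curved part to be present becomes $\sum_ib_i\ge1$ for $N$ nodes.

We now turn to channels with memory. Order the two states by $B<G$. We say that a two-state channel \emph{depends positively on its past} if
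\begin{equation}\label{eq:positive}
E[f\mid C_i(0)=G]\ge E[f\mid C_i(0)=B]
\end{equation}
for every bounded, measurable, nondecreasing function $f$ of $(C_i(n))_{n<0}$. This holds whenever $C_i$ is obtained by thresholding a stationary, reversible, stochastically monotone real Markov chain, because two copies of the chain that are ordered at time $0$ can be run backward and kept in order. Examples are the Gilbert--Elliott channel with nonnegative correlation and the thresholded envelope of first-order Gauss--Markov Rayleigh fading.

\begin{theorem}\label{thm:memory}
Consider the two-state model with $N=2$, without assuming (R1) or (R2). Suppose that both channels satisfy \eqref{eq:positive}, and that each node either is unrestricted or uses basic CARA with $\epsilon_i^G+\epsilon_i^B\le1$. Then \eqref{eq:equal} holds.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:memoryproof}.
\end{IEEEproof}

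It was observed in \cite{jeon} that basic CARA can miss rates that plain ALOHA supports. Unrestricted CARA contains both protocols, and the two theorems give its region under their respective hypotheses. In the two-state model, $b_i(e)/a_i(e)$ is a nonincreasing function of $\Pr[C_i=G\mid\tilde C_i=e]$. A node may therefore use its estimates in decreasing order of this posterior probability. With binary estimates and $\epsilon_i^G+\epsilon_i^B\le1$, it needs the estimate $B$ only when $p_i(G)$ has already reached $1$.

\section{Analysis Using Association}\label{sec:analysis}

\subsection{Preliminaries}

We use two classical results.

\emph{Loynes' theorem} \cite{loynes}. Consider the integer-valued queue $Y(n+1)=[Y(n)-S(n)]^++A(n)$, where $(A,S)$ is stationary and ergodic and $EA<ES<\infty$. It has a finite stationary solution, in which $Y(0)$ is a function of the inputs before time $0$ and is nonincreasing in the services. The solution from any initial value agrees with the stationary one after an almost surely finite time.

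\emph{Harris' inequality} \cite{harris,esary}. Bounded, measurable, nondecreasing functions of countably many independent real random variables are nonnegatively correlated. By induction, $E\prod_if_i\ge\prod_iEf_i$ for finitely many nonnegative functions of this kind.

We also use flow conservation: in a finite stationary queue, the mean arrival and departure rates agree. Indeed, the increment of $\min(Y(n),L)$ has mean zero and is dominated in absolute value by the integrable increment of $Y(n)$, so we may let $L\to\infty$.

The next lemma collects standard facts. Parts (a) and (b) are dominance arguments of the kind used in \cite{tsybakov,rao}.

\begin{lemma}\label{lem:standard}
Fix rules $\bp$.
\begin{enumerate}
\item[(a)] If $\lambda_i<\mu_i(\bp)$ whenever $\lambda_i>0$, the system is stable.
\item[(b)] If the system is stable, every nonempty set $\cN$ of nodes contains a node $i$ with $\lambda_i\le s_i\prod_{j\in\cN\setminus\{i\}}(1-w_j)$.
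\item[(c)] If the system is stable and the channels are memoryless, the Markov chain $Q(n)$ has a stationary law $m$, and
\begin{equation}\label{eq:flow}
\lambda_i=s_i\,E_m\Big[X_i\prod_{j\ne i}(1-w_jX_j)\Big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) A queue without arrivals is bounded. Any other queue is dominated by a single queue with services $S_i(n;\mathbf 1)$, to which Loynes' theorem applies.

(b) Suppose that the inequality fails for all $i\in\cN$, and let $\mathbf 1_{\cN}$ be the indicator vector of $\cN$. By \eqref{eq:mean} and the ergodic theorem, the sums $Z_i(n)=\sum_{0\le l<n}(A_i(l)-S_i(l;\mathbf 1_{\cN}))$, $i\in\cN$, tend to infinity. For a large integer $L$, the event that $L+Z_i(n)\ge1$ for all $n$ and all $i\in\cN$ has positive probability. Start these queues at $L$. On that event, induction in \eqref{eq:queue} gives $Q_i(n)\ge L+Z_i(n)$, which contradicts stability.

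(c) Started from empty queues, the law of $Q(n)$ converges to a probability law $m$, which is stationary. Equation \eqref{eq:flow} follows from flow conservation and \eqref{eq:mean}.
\end{IEEEproof}

Part (a) proves the first inclusion in \eqref{eq:equal} for both theorems. It remains to prove $\fS\subseteq\fT$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Let the system be stable under $\bp$. Delete the nodes with $\lambda_i=0$, which never transmit if they start empty. They are given the zero rule at the end. For the remaining nodes, \eqref{eq:flow} gives $s_i>0$, and (R2) gives
\[
1-w_i\ge E[I_i\beta_i(C_i)]\ge E[I_iq_i(C_i)]=s_i>0.
\]
For a backlog vector $y$, define
\begin{equation}\label{eq:tilt}
W(y)=\prod_{i:\,y_i>0}(1-w_i),\qquad z=E_mW,\qquad \nu(y)=\frac{m(y)W(y)}{z}.
\end{equation}
Write $\nu_i=\nu(y_i>0)$ and $r_i=w_i/(1-w_i)$. Then \eqref{eq:flow} and \eqref{eq:tilt} give
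\begin{equation}\label{eq:two}
\lambda_i=\frac{s_iz\nu_i}{1-w_i},\qquad \frac1z=E_\nu\frac1W=E_\nu\prod_i(1+r_iX_i).
\end{equation}
We will show that
\begin{equation}\label{eq:key}
\frac1z\ge\prod_i(1+r_i\nu_i).
\end{equation}

\emph{Step 1: an equivalent description of a slot.} Given $(I_i,C_i)$, let node $i$ raise a flag $F_i\in\{0,1\}$ with probability $I_i(1-\beta_i(C_i))$, independently of the other nodes. Put $R_i=I_iq_i(C_i)/\beta_i(C_i)$, with $0/0=0$. By (R2), $R_i\in[0,1]$. The pairs $(F_i,R_i)$ are independent across nodes, and $\Pr[F_i=1]=w_i$. Let $V$ be an independent uniform variable. Call the slot \emph{clear} if no node with a nonempty queue raises its flag. Let node $i$ deliver a packet exactly when its queue is nonempty, the slot is clear, and $V<R_i$.

We check that the departures have the correct joint law. Condition on the backlog and on all $I_i$ and $C_i$. Let $\cN$ be the set of transmitters and $\Pi=\prod_{j\in\cN}\beta_j(C_j)$. If $\Pi=0$, some transmitter has $\beta_j=q_j=0$, and neither description produces a departure. If $\Pi>0$, then \eqref{eq:mpr} equals $\Pi R_i$. By (R1), all nodes of a nonempty set $\mathcal D\subseteq\cN$ succeed with probability $\Pi\min_{i\in\mathcal D}R_i$. The new description gives the same value, because the slot is clear with probability $\Pi$. By inclusion--exclusion, these probabilities determine the law of the set of departures.

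A slot that starts with backlog $y$ is clear with probability $W(y)$. The transition kernel of $Q(n)$ is therefore
\begin{equation}\label{eq:split}
P(y,y')=W(y)K(y,y')+J(y,y'),\qquad J(y,y')=(1-W(y))\Pr[y+A=y'].
\end{equation}
Here $K(y,\cdot)$ is the law of the vector with coordinates
\begin{equation}\label{eq:K}
\big[y_i-1\{V<R_i'\}\big]^++A_i,
\end{equation}
where all $A_i$, all $R_i'$ and $V$ are independent, and $R_i'$ has the law of $R_i$ given $F_i=0$. Conditioning on a clear slot affects only the nonempty nodes, but $R_i'$ plays no role when $y_i=0$. The same laws can thus be used for every $y$. The vector \eqref{eq:K} is a nondecreasing function of $y$, $A$, $V$ and $-R'$.

\emph{Step 2: the chain observed in clear slots.} Let $mW$ denote the measure $m(y)W(y)$. Stationarity and \eqref{eq:split} give $m=(mW)K+mJ$. The row sums of $J$ are at most $1-\prod_i(1-w_i)<1$, so iteration gives $m=(mW)K\sum_{l\ge0}J^l$. Multiplying both sides at the point $y'$ by $W(y')/z$, we obtain
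\begin{equation}\label{eq:invariant}
\nu=\nu KH,\qquad H(y,y')=\sum_{l\ge0}J^l(y,y')W(y').
\end{equation}

To realize $H$, take independent arrival vectors $A(l)$ and flag vectors $F(l)$, $l\ge0$, and set
\[
Y(l)=y+\sum_{0\le l'<l}A(l'),\qquad
\tau=\min\{l\ge0: F_i(l)=0\text{ for every $i$ with }Y_i(l)>0\}.
\]
Then $\tau$ is almost surely finite and $Y(\tau)$ has law $H(y,\cdot)$. If $y$, an arrival or a flag is increased, then no $Y(l)$ decreases, and the stopping condition can only become harder to satisfy. Hence $\tau$ does not decrease. Since $Y(l)$ is also nondecreasing in $l$, the vector $Y(\tau)$ is a nondecreasing function of $y$, the arrivals and the flags.\footnote{On the null event $\tau=\infty$, use $\lim_lY(l)$ and allow infinite coordinates. All the maps are then defined and nondecreasing everywhere.}

Now compose this map with \eqref{eq:K} repeatedly, using fresh variables each time. It follows that $(KH)^n(0,\cdot)$ is the law of a nondecreasing function of independent random variables. By Harris' inequality, under this law,
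\begin{equation}\label{eq:finite}
E\prod_i(1+r_iX_i)\ge\prod_i(1+r_iEX_i).
\end{equation}

\emph{Step 3: passage to the limit.} Since $\lambda_i<1$ for all $i$, we have $\Pr[A=0]>0$. Also $\Pr[V<R_i']=s_i/(1-w_i)>0$ and $H(y,y)\ge W(y)>0$. From any $y\ne0$, one step of $KH$ therefore lowers the total backlog with positive probability, and $KH(0,0)>0$. Thus $0$ is an aperiodic state that is accessible from every state. By \eqref{eq:invariant} the chain has a stationary probability law. Consequently the class of $0$ is positive recurrent, $\nu$ is the only stationary law, and $(KH)^n(0,\cdot)\to\nu$ in total variation. Letting $n\to\infty$ in \eqref{eq:finite} and using \eqref{eq:two} proves \eqref{eq:key}.

\emph{Step 4: rules for backlogged nodes.} Put
\begin{equation}\label{eq:rho}
\rho_i=\frac{\nu_i}{1-w_i+w_i\nu_i}\in[0,1],\qquad p_i'=\rho_ip_i.
\end{equation}
The rule $p_i'$ has parameters $\rho_is_i$ and $\rho_iw_i$. Moreover,
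\[
1-\rho_iw_i=\frac1{1+r_i\nu_i},\qquad \frac{\rho_i}{1-\rho_iw_i}=\frac{\nu_i}{1-w_i}.
\]
Together with \eqref{eq:two}, this gives
\begin{equation}\label{eq:compare}
\mu_i(\bp')=\frac{s_i\nu_i}{1-w_i}\prod_j\frac1{1+r_j\nu_j}
=\frac{\lambda_i}{z\prod_j(1+r_j\nu_j)}.
\end{equation}
By \eqref{eq:key}, the right side is at least $\lambda_i$. Hence $\bl\in\fT$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:memory}}\label{sec:memoryproof}

We use the dominant system of \cite{rao}, in which node $2$ sends dummy packets when it is empty, but we keep track of the dependence between the queue and the channels. Suppose that $\lambda_1<\mu_1(\bp)$. Let $\hat Q(n)$ be the stationary queue with arrivals $A_1(n)$ and services $S_1(n;\mathbf 1)$. Put $\hat X(n)=1\{\hat Q(n)>0\}$ and $\hat\mu_2=E\,S_2(0;(\hat X(0),1))$.

\begin{lemma}\label{lem:dominant}
Let $N=2$ and $\lambda_1<\mu_1(\bp)$. The system is stable if $\lambda_2<\hat\mu_2$ and unstable if $\lambda_2>\hat\mu_2$. Condition \eqref{eq:positive} is not needed here.
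\end{lemma}

\begin{IEEEproof}
In the dominant system, the first queue eventually agrees with $\hat Q$. The services of node $2$ then agree with a stationary ergodic sequence of mean $\hat\mu_2$. If $\lambda_2<\hat\mu_2$, the second queue also eventually agrees with a finite stationary process, by Loynes' theorem. The original backlogs are no larger, so the system is stable.

If $\lambda_2>\hat\mu_2$, start the first queue empty. In the dominant system, the cumulative arrivals minus the cumulative services of node $2$ tend to infinity. From a sufficiently large initial backlog, with positive probability the second queue never empties and tends to infinity. On this event no dummy packet is sent, and the two systems coincide.
\end{IEEEproof}

Now let the system be stable under $\bp$. If one rate is zero, Lemma \ref{lem:standard}(b) applied to the other node shows that $\bl\in\fT$. Otherwise the same lemma lets us label the nodes so that $0<\lambda_1\le\mu_1(\bp)$. Independently discarding a small fraction of the arrivals of node $1$ preserves stability. Since $\fT$ is closed and the argument below applies to every arrival law, we may assume that $\lambda_1<\mu_1(\bp)$. Lemma \ref{lem:dominant} then gives $\lambda_2\le\hat\mu_2$.

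Let $u_i(c)=\Pr[I_i=1\mid C_i=c]$ and $v_i(c)=u_i(c)(1-\beta_i(c))$. Thus $s_i=\pi_i(G)u_i(G)q_i(G)$ and $w_i=\sum_c\pi_i(c)v_i(c)$. Define
\[
\rho_{cd}=\Pr[\hat X(0)=1\mid C_1(0)=c,\ C_2(0)=d].
\]
Given the current channel states, the coins and the noise of slot $0$ are independent of $\hat X(0)$. Flow conservation and the definition of $\hat\mu_2$ give
\begin{equation}\label{eq:rates}
\lambda_1=s_1\sum_d\pi_2(d)(1-v_2(d))\rho_{Gd},\qquad
\hat\mu_2=s_2\Big(1-\sum_c\pi_1(c)v_1(c)\rho_{cG}\Big).
\end{equation}
Given both channel paths, the services of $\hat Q$ are independent Bernoulli variables, independent of the arrivals, with means
\begin{equation}\label{eq:service}
1\{C_1(n)=G\}\,u_1(G)\,q_1(G)\,\big(1-v_2(C_2(n))\big).
\end{equation}

We may assume that $v_2(G)\ge v_2(B)$. Indeed, suppose that this fails. Then $u_2(G)<u_2(B)$, because $\beta_2(G)\le\beta_2(B)$. This is impossible for basic CARA with $\epsilon_2^G+\epsilon_2^B\le1$, so node $2$ is unrestricted. Replace its rule by the constant $u_2(G)$. The values $s_2$ and $v_2(G)$ do not change, and $v_2(B)$ falls to at most $v_2(G)$. The means \eqref{eq:service} do not decrease, so no $\rho_{cd}$ increases. By \eqref{eq:rates}, the inequalities $\lambda_1<\mu_1(\bp)$ and $\lambda_2\le\hat\mu_2$ remain valid for the new rule.

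By \eqref{eq:service}, the conditional probability of $\hat X(0)=1$ given both channel paths depends only on their pasts. It is nonincreasing in the past of $C_1$ and nondecreasing in the past of $C_2$. The two channels are independent, so applying \eqref{eq:positive} to each of them yields
\[
\rho_{GB}\le\rho_{GG}\le\rho_{BG}.
\]
With $\rho=\rho_{GG}$, equation \eqref{eq:rates} now gives
\[
\lambda_1\le\rho s_1(1-w_2),\qquad \lambda_2\le\hat\mu_2\le s_2(1-\rho w_1).
\]
That is, $\bl\le\bmu(\rho p_1,p_2)$, and so $\bl\in\fT$. \hfill$\blacksquare$

\subsection{Proofs of Lemma \ref{lem:test} and Corollary \ref{cor:basic}}\label{sec:geometry}

The reduction to one scalar follows the root test for the collision channel in \cite{xie}. The ordering of the estimates is the usual Neyman--Pearson argument.

Among rules with a given $s_i$, the threshold rule has the smallest $w_i$. Indeed, estimates with $a_i(e)=0$ can be discarded, and moving success rate to an estimate with a smaller ratio $b_i(e)/a_i(e)$ does not increase $w_i$. Suppose that $\bl\le\bmu(\bp)$ and all $\lambda_i>0$. We may take $w_i=\phi_i(s_i)$, and all $w_i<1$ because $N\ge2$. With $z=\prod_i(1-w_i)$, we have $\lambda_i/z\le s_i/(1-\phi_i(s_i))$. Hence $\lambda_i/z\le t_i$ and $\sigma_i(\lambda_i/z)\le s_i$, which gives \eqref{eq:test}. Conversely, under \eqref{eq:test} the stated rules have $\mu_i=(\lambda_i/z)\prod_j(1-\phi_j(s_j))\ge\lambda_i$. This proves the lemma.

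For basic CARA, $\phi_i(s)=b_is/a_i$, and \eqref{eq:test} becomes
\[
z\ge z_0,\qquad h(z):=z\prod_i(1+k_i/z)\le1.
\]
Since $zh'(z)/h(z)=1-\sum_ik_i/(z+k_i)$, the minimum of $h$ over positive $z\ge z_0$ is attained at $\hat z$ and equals $\Gamma(\bl)$. Scaling $\bl$ scales $k_i$, $z_0$ and $z_*$ by the same factor, so $\Gamma$ is homogeneous. Increasing one $\lambda_i$ strictly increases $h$ and does not decrease $z_0$, so it strictly increases $\Gamma$.

The rules defined by $b_ip_i=k_i/(\hat z+k_i)$ satisfy \eqref{eq:boundary} and $\bmu(\bp)=\bl/\Gamma(\bl)$. Conversely, let $\bp$ satisfy \eqref{eq:boundary}, and put $\bl=\bmu(\bp)$ and $z=\prod_i(1-b_ip_i)$. Then $b_ip_i=k_i/(z+k_i)$, so \eqref{eq:boundary} says that $z=\max(z_0,z_*)$. Hence $\Gamma(\bl)=h(z)=1$. The last assertion of the corollary follows from \eqref{eq:equal} and homogeneity. \hfill$\blacksquare$

\section{Comparisons with Other Channels, Receivers and Schedulers}\label{sec:compare}

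\subsection{Negatively Correlated Channels}

Stationarity and ergodicity alone do not imply the two-node formula. In the following family, \eqref{eq:positive} is exactly the condition needed.

\begin{proposition}\label{prop:negative}
Let two nodes use basic CARA with perfect estimates, Bernoulli arrivals, $q_i(G)=1$ and $\beta_i(G)=0$. Let $C_1$ be memoryless, and let $C_2$ be a two-state Markov chain with correlation
\[
\theta=\Pr[C_2(1)=G\mid C_2(0)=G]-\Pr[C_2(1)=G\mid C_2(0)=B]\in(-1,1).
\]
Then the closure of $\fS$ equals $\fT$ if and only if $\theta\ge0$.
\end{proposition}

\begin{IEEEproof}
Theorem \ref{thm:memory} covers $\theta\ge0$. For the converse, note that $a_i=b_i=g_i=\pi_i(G)\in(0,1)$. Take $p_1=p_2=1$ and $0<\lambda_1<(1-g_2)\min(g_1,1-g_2)$. Put $\rho_c=\Pr[\hat X(0)=1\mid C_2(0)=c]$. Since $C_1$ is memoryless, \eqref{eq:rates} becomes
\[
\lambda_1=g_1(1-g_2)\rho_B,\qquad \hat\mu_2=g_2(1-g_1\rho_G).
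\]
Let $\alpha=\Pr[\hat Q(0)=1\mid C_2(0)=B]$. The stationary flow from backlog $0$ to backlog $1$ is positive. It equals the flow from $1$ to $0$, which can occur only when $C_2=B$. Hence $\alpha>0$. Furthermore,
\begin{align*}
\Pr[\hat Q(1)=0\mid C_2(0)=G]&=(1-\lambda_1)(1-\rho_G),\\
\Pr[\hat Q(1)=0\mid C_2(0)=B]&=(1-\lambda_1)(1-\rho_B+g_1\alpha).
\end{align*}
Given $C_2(0)$, the variables $\hat Q(1)$ and $C_2(1)$ are independent, and a stationary two-state chain is reversible. Conditioning on $C_2(1)$ instead of $C_2(0)$ therefore multiplies the difference of these two probabilities by $\theta$. Thus $\rho_B-\rho_G=\theta(1-\lambda_1)(\rho_B-\rho_G-g_1\alpha)$, that is,
\begin{equation}\label{eq:sign}
\rho_G-\rho_B=\frac{\theta(1-\lambda_1)g_1\alpha}{1-\theta(1-\lambda_1)}.
\end{equation}

Since $g_1\rho_B+g_2\le1$, the point $\bmu(\rho_B,1)=(\lambda_1,g_2(1-g_1\rho_B))$ lies on the surface $\Gamma=1$. If $\theta<0$, then \eqref{eq:sign} allows us to choose $\lambda_2$ with $g_2(1-g_1\rho_B)<\lambda_2<\hat\mu_2$. The pair $(\lambda_1,\lambda_2)$ is stable by Lemma \ref{lem:dominant} and lies outside $\fT$ by Corollary \ref{cor:basic}.
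\end{IEEEproof}

For the fixed probabilities in this example, \cite[Lemma III.1]{jeon} gives the threshold $g_2(1-g_1\rho_B)$ for $\lambda_2$. By \eqref{eq:sign}, this differs from the true threshold whenever $\theta\ne0$. Positive memory can therefore change the region of a fixed rule, even though by Theorem \ref{thm:memory} it does not change the closure of the union over rules.

\subsection{Other Receivers}

With three nodes, the joint law of the decoding events matters even when the probabilities \eqref{eq:mpr} are fixed.

\begin{proposition}\label{prop:joint}
There is a three-node system with memoryless channels and Bernoulli arrivals that satisfies (R2) but not (R1), and for which $\fS\not\subseteq\fT$.
\end{proposition}

\begin{IEEEproof}
Take one channel state and one estimate per node, with $q_i=1/2$, $\beta_i=\beta\in[3/4,1]$, $U_2=1-U_1$ and $U_3=U_1$. For $\beta<1$, the description of $\fT$ in Corollary \ref{cor:basic} applies with $a_i=1/2$ and $b_i=1-\beta$. Let all $p_i=1$ and $\lambda_1=\lambda_2=1/4$, and let node $3$ send dummy packets.

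Nodes $1$ and $2$ have service probability at least $9/32>1/4$. Their joint backlog thus has a unique stationary law $m_\beta$, and these laws are tight, uniformly in $\beta$. The transition probabilities are continuous in $\beta$, so $m_\beta\to m_1$ as $\beta\to1$.

At $\beta=1$ the services satisfy $S_2(n)=1-S_1(n)$ almost surely. Given the sequence $S_1$, the indicators $X_1(0)$ and $X_2(0)$ are independent. Their conditional means are respectively nonincreasing and nondecreasing in that sequence. Harris' inequality, applied conditionally on $S_1(-1)$, gives
\begin{align*}
\mathrm{Cov}(X_1(0),X_2(0))&\le\mathrm{Cov}\big(E[X_1(0)\mid S_1(-1)],E[X_2(0)\mid S_1(-1)]\big)\\
&=-\tfrac14\big(\tfrac34\big)^2\Pr[Q_1=1]\Pr[Q_2=1]<0.
\end{align*}
Fix $\beta<1$ for which this covariance is still negative.

Define $z$ and $\nu$ by \eqref{eq:tilt}, with $X_3\equiv1$ and $W=\beta^{X_1+X_2+1}$. This weighting preserves the odds ratio of $(X_1,X_2)$, so their covariance is also negative under $\nu$. Hence $1/z<\prod_{i=1}^3(1+r_i\nu_i)$. Equations \eqref{eq:two} and \eqref{eq:compare} hold with $\lambda_3$ replaced by the mean service rate $\hat\mu_3$ of node $3$. The rules \eqref{eq:rho} therefore satisfy $\bmu(\bp')<(\lambda_1,\lambda_2,\hat\mu_3)$ in every coordinate. Since $p_3'=1$ and $\sum_ib_i\le3/4$, the point $\bmu(\bp')$ lies on $\Gamma=1$. Thus $\bl\notin\fT$ for $\lambda_3$ slightly below $\hat\mu_3$.

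For this $\lambda_3$, start the first two queues from $m_\beta$. The services of node $3$ are stationary and ergodic, so by Loynes' theorem its backlog is tight from every initial value. Every state has positive mass under $m_\beta$, so tightness also holds from every fixed initial backlog. Removing the dummy packets only lowers the backlogs. Hence $\bl\in\fS$.
\end{IEEEproof}

Without (R1) and (R2), Jensen's inequality can replace \eqref{eq:key} at a controlled loss.

\begin{proposition}\label{prop:bound}
Let the channels be memoryless and let the receiver be any receiver of the form \eqref{eq:mpr}. If $\bl\ne0$ is stable under $\bp$, then
\[
\big((1-w_i)\lambda_i\big)_{i=1}^N\in\fT,\qquad
\sum_iw_i\lambda_i\le\lambda_{\max}\Big(2+\ln\frac1{\lambda_{\max}}\Big),
\]
where $\lambda_{\max}=\max_i\lambda_i$. In particular, if all $\beta_i(c)\ge\beta$, then $\beta\fS\subseteq\fT$ for every $N$.
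\end{proposition}

\begin{IEEEproof}
For the first assertion, delete the nodes with $w_i=1$. The remaining system is stable, and \eqref{eq:two} holds for it. Jensen's inequality gives $\ln(1/z)\ge-\sum_j\nu_j\ln(1-w_j)$, and so
\[
z\le\prod_j(1-w_j)^{\nu_j}\le\prod_j(1-\nu_jw_j).
\]
Under the rules $\nu_ip_i$, backlogged node $i$ therefore has throughput at least $\nu_is_iz=(1-w_i)\lambda_i$. If all $\beta_i(c)\ge\beta$, then $1-w_i\ge\beta$, which gives the last assertion.

For $0<\ell\le\lambda_{\max}$, apply Lemma \ref{lem:standard}(b) in the original system to $\cN_\ell=\{i:\lambda_i\ge\ell\}$. It gives $\ell\le\exp(1-\sum_{i\in\cN_\ell}w_i)$, that is, $\sum_{i\in\cN_\ell}w_i\le1+\ln(1/\ell)$. Integration over $\ell\in(0,\lambda_{\max}]$ proves the bound on $\sum_iw_i\lambda_i$.
\end{IEEEproof}

\subsection{Centralized Scheduling}

For the two-state model, the region given in \cite[Theorem V.1]{jeon} for centralized schedulers that serve one node per slot has closure
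\[
\mathfrak L=\Big\{\bl\ge0:\ \sum_{i\in\cN}\frac{\lambda_i}{q_i(G)}\le1-\prod_{i\in\cN}(1-g_i)\ \text{ for all }\cN\Big\}.
\]
It was compared there with CARA for two nodes. Theorem \ref{thm:main} extends the comparison.

\begin{corollary}
For basic CARA under the hypotheses of Theorem \ref{thm:main}, we have $\fS\subseteq\mathfrak L$ if and only if, for every set $\cN$ of nodes,
\begin{equation}\label{eq:lcq}
\sum_{i\in\cN}g_i\prod_{j\in\cN\setminus\{i\}}(1-b_j)\le1-\prod_{i\in\cN}(1-g_i).
\end{equation}
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:equal}, the inclusion is equivalent to $\fT\subseteq\mathfrak L$. Taking $\bp=\mathbf 1_{\cN}$ shows that \eqref{eq:lcq} is necessary. Conversely, $\sum_{i\in\cN}\mu_i(\bp)/q_i(G)$ is affine in each $p_j$ and nonincreasing in $p_j$ for $j\notin\cN$. It is therefore maximized at $\bp=\mathbf 1_{\cN'}$ for some $\cN'\subseteq\cN$. By \eqref{eq:lcq} for $\cN'$, the maximum is at most $1-\prod_{i\in\cN'}(1-g_i)\le1-\prod_{i\in\cN}(1-g_i)$.
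\end{IEEEproof}

For $N=2$, condition \eqref{eq:lcq} reads $b_1/g_1+b_2/g_2\ge1$, which is the non-strict form of the inequality in \cite{jeon}.

\section{Concluding Remarks}\label{sec:end}

We determined the closure of the stability region of CARA with imperfect CSI in two settings. The first has any number of nodes, memoryless channels, and a product-form receiver satisfying (R1) and (R2). The second has two nodes and good/bad channels that depend positively on their past. In both, the region is given by a scalar test and is attained, up to its boundary, by threshold rules. Propositions \ref{prop:negative} and \ref{prop:joint} show that the conclusion can fail if the assumption on channel memory or on common noise is removed.

Our proof uses (R2) to place all departures in clear slots. It does not apply to the collision channel, where a packet that blocks all others can itself be decoded, and so it does not settle the classical conjecture for $N\ge3$. We also leave open the exact region for three or more nodes with independent decoding noise or with channel memory.

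\end{document}
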